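# A short proof of the WAVE-VD risk bound in inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of $f$ from $Y_\varepsilon=Kf+\varepsilon\dot W$ by hard thresholding of estimated wavelet coefficients, whose standard deviations at level $j$ are $O(\varepsilon2^{j\nu})$ with $\nu>-1/2$. Kerkyacharian and Picard bounded the $\mathbb L_p$ risk of this procedure, $1<p<\infty$, over Besov balls $B^s_{\pi,r}(M)$ of positive smoothness $s\ge1/\pi$. We give a short elementary proof of their theorem. It never splits the probability space into events, and it obtains the dense and sparse rates together, from the zero of one piecewise affine function. It needs only $\kappa^2>2p$ for the threshold constant, in place of $\kappa^2\ge16p$, and it removes the factor $\log(1/\varepsilon)^{p-1}$ away from the boundary between the two rates. Section 1 presents the model and the earlier proofs, and Section 2 states the theorem. Section 3 gives a version for Jacobi needlets, under a condition on $\kappa$ which may involve $\nu$. The proofs are in the two appendices.

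**Mathematics Subject Classification.** 62G05, 62G20.

**Keywords.** Inverse models, thresholding, Besov balls, singular value decomposition, needlets.

## 1. Inverse Models

**1.1. Observations and Singular Value Decomposition.** Let $K:\mathbb H\to\mathbb K$ be a linear operator between real Hilbert spaces, where $\mathbb H$ is an $\mathbb L_2$ space. We observe
$$Y_\varepsilon=Kf+\varepsilon\dot W,\qquad 0<\varepsilon\le1/e,\tag{1}$$
where $\dot W$ is a Gaussian white noise on $\mathbb K$. We suppose that there are orthonormal bases $(e_i)$, $(g_i)$ and numbers $b_i\neq0$ with $Ke_i=b_ig_i$. The data are then
$$Y_i=(Y_\varepsilon,g_i)=b_i(f,e_i)+\varepsilon\xi_i,$$
with independent standard Gaussian variables $\xi_i$. Periodic deconvolution and Wicksell's problem are both of this form [8].

**1.2. Thresholding: the earlier proofs.** Our subject is Theorem 2.1 of [8], which also appears as Theorem 1 of [9]. Its proof in [8] divides the risk into four terms, according to the sizes of the true and estimated coefficients. The main terms are then cut at an intermediate level. The dense and sparse cases each need their own level and auxiliary exponents, so four partial sums have to be evaluated.

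For deconvolution with Meyer wavelets, Johnstone, Kerkyacharian, Picard and Raimondo [5] obtain the rates from the maxiset theorem of [7]. This requires unconditionality, the Temlyakov property and embeddings into weak sequence spaces.

In the direct model, Donoho, Johnstone, Kerkyacharian and Picard [3, 4] work on the event where all the noise coordinates are small, and then evaluate a modulus of continuity. Del Álamo and Munk [1] use a similar event, with an interpolation inequality, for a variational estimator in inverse problems. In our setting, the union bound behind such an event requires $\kappa\to\infty$ as $\nu\to-1/2$, which the theorem does not allow.

The shortest route we know of that can be assembled from earlier work has two parts. The first is the deterministic inequality of Delyon and Juditsky [2], which bounds the thresholding error by a truncated coefficient plus a large-noise term. The second is the level-by-level analysis of [4] or of Johnstone and Silverman [6]. One must still divide the levels into zones, locate the transitions between zones, and compute the dense and sparse rates separately.

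We borrow the form of the inequality of [2], and the use of a free exponent from [8]. Two changes simplify the argument.

* Noise is measured by its excess over a fixed level. The bound for one coefficient then follows from two triangle inequalities and a shift of the Gaussian density.
* The free exponent $u$ ranges over all of $(0,p]$, on both sides of $\pi$. This gives a single bound $t_\varepsilon^{p-u}2^{jh(u)}$ for level $j$. The zero of $h$ gives the rate, and the slope of $h$ controls both the sum over levels and the bias.

No intermediate level, Besov embedding or reduction to $\pi\le p$ is needed. The only case estimated separately is the boundary case, which the statement itself singles out.

## 2. WAVE-VD-type estimation

Let $\{\psi_{jk}:j\ge-1,\ k\in\chi_j\}$ be an orthonormal basis of $\mathbb H$, or a tight frame with constant 1, where each $\chi_j$ is finite. Thus $f=\sum\beta_{jk}\psi_{jk}$ with $\beta_{jk}=(f,\psi_{jk})$. Write $\psi^i_{jk}=(\psi_{jk},e_i)$ and
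$$\hat\beta_{jk}=\sum_i\frac{Y_i}{b_i}\psi^i_{jk},\qquad \sigma_j^2=\max_{k\in\chi_j}\sum_i\Big[\frac{\psi^i_{jk}}{b_i}\Big]^2 .$$
We assume that, for some $\nu>-1/2$,
$$\sigma_j\le C2^{j\nu},\qquad j\ge-1.\tag{2}$$
For $j=-1$, this only says that the $\hat\beta_{-1,k}$ are well defined. Each $\hat\beta_{jk}-\beta_{jk}$ is a centered Gaussian variable with variance at most $\varepsilon^2\sigma_j^2$.

Put $t_\varepsilon=\varepsilon\sqrt{\log(1/\varepsilon)}$, and let $J$ be the integer with $2^J\le t_\varepsilon^{-2/(2\nu+1)}<2^{J+1}$. The estimator is
$$\hat f=\sum_{j=-1}^J\sum_{k\in\chi_j}\tilde\beta_{jk}\psi_{jk},\qquad \tilde\beta_{jk}=\hat\beta_{jk}\,I\{|\hat\beta_{jk}|\ge\kappa t_\varepsilon\sigma_j\},\qquad\kappa>0.\tag{3}$$

**2.1. The wavelet scenario.** Fix $1<p<\infty$. Of the hypotheses made on the wavelets in [8], we use the following:
$$\#\chi_j\le C2^j,\qquad \|\psi_{jk}\|_p^p\le C2^{j(p/2-1)},\tag{4}$$
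$$\Big\|\sum_{k\in\chi_j}v_k\psi_{jk}\Big\|_p^p\le C\sum_{k\in\chi_j}|v_k|^p\|\psi_{jk}\|_p^p\quad\text{for all }(v_k).\tag{5}$$
The ball $B^s_{\pi,r}(M)$ consists of the $f$ such that
$$\|(\tau_j)_{j\ge-1}\|_{l_r}\le M,\qquad\text{where }\ \tau_j=2^{j(s+1/2-1/\pi)}\|\beta_{j\cdot}\|_{l_\pi}.\tag{6}$$

**Theorem 2.1.** *Let $1<p<\infty$, $\nu>-1/2$ and $\kappa^2>2p$, and assume (2), (4) and (5). Let $1\le\pi,r\le\infty$ and $s>0$ with $s\ge1/\pi$. Put $s^*=(\nu+\frac12)(\frac p\pi-1)$ and*
$$\alpha=\frac{s}{1+2(\nu+s)}\ \text{ if }s\ge s^*,\qquad \alpha=\frac{s-1/\pi+1/p}{1+2(\nu+s-1/\pi)}\ \text{ if }s<s^*.$$
*Then there is a constant $C$ such that, for all $f\in B^s_{\pi,r}(M)$ and $0<\varepsilon\le1/e$,*
$$\mathbb E\|\hat f-f\|_p^p\le C\,[\varepsilon^2\log(1/\varepsilon)]^{\alpha p}\times\begin{cases}1&\text{if }s\ne s^*,\\ \log(1/\varepsilon)^{p-\pi/r}&\text{if }s=s^*.\end{cases}\tag{7}$$

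**Remarks:**

1. This contains Theorem 2.1 of [8]. There, $\kappa^2\ge16p$, the last factor in (7) is $\log(1/\varepsilon)^{p-1}$ in every case, and $r\le\pi$ is required when $s=s^*$. That restriction is exactly the inequality $p-\pi/r\le p-1$.

2. The condition $s>0$ follows from $s\ge1/\pi$ when $\pi$ is finite. For $\pi=\infty$ it must be understood in [8] as well, since $B^0_{\infty,\infty}(M)$ is unbounded in $\mathbb L_2$.

3. The rates are not new. For Meyer wavelets, bounds without the extra logarithm are known by other methods [5, 10]. A logarithmic loss with the same exponent at $s=s^*$ appears in [10].

4. The constant $2p$ cannot be lowered. Take $K=I$, the Haar basis and $f=0$. The projection on level $J$ has norm at most 2 in $\mathbb L_p$, so
$$\mathbb E\|\hat f\|_p^p\ge2^{-p}(\kappa t_\varepsilon2^{J/2})^p\,\mathbb P\big(|\xi_1|\ge\kappa\sqrt{\log(1/\varepsilon)}\big)=\varepsilon^{\kappa^2/2+o(1)}.$$
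If $\kappa^2<2p$, this contradicts (7) for large $s$, because $2\alpha\to1$ as $s\to\infty$. $\diamond$

Appendix I contains the proof, which uses no result from the papers cited above.

## 3. NEED-VD in the Jacobi case

Jacobi needlets do not satisfy (4) in general, because their norms depend on their position. We replace (4) by
$$\sum_{k\in\chi_j}\|\psi_{jk}\|_p^p\le C2^{j\gamma p}\quad\text{for some }\gamma\ge\tfrac12.\tag{8}$$

**Theorem 3.1.** *Let $1<p<\infty$, $\nu>-1/2$ and $s>0$. Assume (2), (5), (8) and*
$$\kappa^2>2p\,\frac{\nu+\gamma}{\nu+1/2}.\tag{9}$$
*If $\sum_k|\beta_{jk}|^p\|\psi_{jk}\|_p^p\le M^p2^{-jsp}$ for all $j$, then, with $C$ independent of $f$ and $\varepsilon$,*
$$\mathbb E\|\hat f-f\|_p^p\le Ct_\varepsilon^{\mu p},\qquad \mu=\frac{s}{s+\nu+\gamma}.$$

Suppose that $(e_i)$ is the Jacobi basis with parameters $\alpha_0\ge\beta_0>-1/2$, that $b_i\asymp(1+i)^{-\nu}$, and that $p\ne2+1/(\alpha_0+\frac12)$. A needlet of level $j$ has $\mathbb L_2$ norm at most 1 and involves only degrees with $1+i\asymp2^j$, so (2) holds. The needlets also satisfy (5) and (8) with
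$$\gamma=\max\{\tfrac12,\ (\alpha_0+1)(1-2/p)\};$$
see [9, (26), (27) and the appendix]. Theorem 3.1 then gives both rates of [8, Theorem 4.2], without the extra logarithm.

That theorem assumes $\kappa\ge16p(1+x)$, where $x=(\frac{\alpha_0}2-\frac{\alpha_0+1}p)_+$. This implies (9) when $\gamma=1/2$. It also does so when $\nu\ge0$, as in Wicksell's problem, because the fraction in (9) is then at most $2\gamma\le2+4x$. When $\gamma>1/2$ and $\nu$ is close to $-1/2$, condition (9) is the more demanding one, and we prove the Jacobi bound only under (9).

## 4. Appendix I: Proof of Theorem 2.1

Constants $C$ do not depend on $\varepsilon,f,j,k$. We write $t=t_\varepsilon$ and $a=\nu+\frac12>0$, so that
$$\varepsilon\le t<1,\qquad 2^{Ja}\le1/t<2^{(J+1)a}.$$
Put $m_{jk}=\min(|\beta_{jk}|,t2^{j\nu})$ for $j\le J$, and $m_{jk}=|\beta_{jk}|$ for $j>J$.

**4.1. One coefficient.** Fix $j\le J$ and $k\in\chi_j$. Let
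$$\beta=\beta_{jk},\qquad z=\hat\beta_{jk}-\beta,\qquad \lambda=\kappa t\sigma_j,\qquad \eta=\sqrt{2p}/\kappa<1.$$
The map $T(y)=yI\{|y|\ge\lambda\}$ satisfies, for every $y$,
$$|T(y)-y|\le\lambda,\qquad (1-\eta)|T(y)|\le(|y|-\eta\lambda)_+ .$$
With $w=(|z|-\eta\lambda)_+$, these give respectively
$$|T(\beta+z)-\beta|\le2\lambda+w,\qquad |T(\beta+z)-\beta|\le|\beta|+\frac{|\beta|+w}{1-\eta}.$$
Taking the smaller bound and using (2), we get $|\tilde\beta_{jk}-\beta_{jk}|\le C(m_{jk}+w)$.

Now $\eta\lambda=\varepsilon\sigma_jc$ with $c=\sqrt{2p\log(1/\varepsilon)}$. For $x\ge0$, the standard Gaussian density satisfies $\varphi(x+c)\le e^{-c^2/2}\varphi(x)=\varepsilon^p\varphi(x)$. Therefore
$$\mathbb Ew^p\le2(\varepsilon\sigma_j)^p\int_0^\infty x^p\varphi(x+c)\,dx\le C(\varepsilon^2\sigma_j)^p,$$
and so
$$\mathbb E|\tilde\beta_{jk}-\beta_{jk}|^p\le Cm_{jk}^p+C(\varepsilon^22^{j\nu})^p.\tag{10}$$

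**4.2. One level.** Define $\rho_j\ge0$ by $\rho_j^p=2^{j(p/2-1)}\sum_km_{jk}^p$. Minkowski's inequality over the levels, followed by (5), (4) and (10), gives
$$\big(\mathbb E\|\hat f-f\|_p^p\big)^{1/p}\le C\sum_{j\ge-1}\rho_j+C\varepsilon^2\sum_{j\le J}2^{ja}\le C\sum_{j\ge-1}\rho_j+Ct.\tag{11}$$

Let $0<u\le p$ if $j\le J$, and let $u=p$ if $j>J$. Then $m_{jk}^p\le(t2^{j\nu})^{p-u}|\beta_{jk}|^u$. Every $v\in\mathbb R^N$ satisfies $\sum_k|v_k|^u\le N^{(1-u/\pi)_+}\|v\|_{l_\pi}^u$, by the usual comparison of norms. So (4) and (6) give
$$\rho_j^p\le C\,2^{j(p/2-1)}\,(t2^{j\nu})^{p-u}\,2^{j(1-u/\pi)_+}\,\big(2^{-j(s+1/2-1/\pi)}\tau_j\big)^u .$$
Collecting the exponents,
$$\rho_j^p\le C\,t^{p-u}\,2^{jh(u)}\,\tau_j^u,\qquad h(u)=a(p-u)-su+(u/\pi-1)_+ .\tag{12}$$

**4.3. The zero of $h$.** On $[0,\infty)$ we have
$$h(u)=\max\{\,ap-(a+s)u,\ \ ap-1-(a+s-1/\pi)u\,\},$$
with a corner only at $u=\pi$, and none if $\pi=\infty$. Since $s\ge1/\pi$, both slopes are at most $-a$. Moreover, $h(0)=ap>0$ and $h(p)=\max\{-sp,\,-1-(s-1/\pi)p\}<0$. So $h$ has a unique zero $q$, and $0<q<p$.

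Since $h(\pi)=\pi(s^*-s)$, the difference $q-\pi$ has the sign of $s^*-s$; if $\pi=\infty$, both are negative. Hence $q=ap/(a+s)$ if $s\ge s^*$, and $q=(ap-1)/(a+s-1/\pi)$ otherwise. By the definition of $\alpha$, this says that
$$p-q=2\alpha p.\tag{13}$$
In particular $0<2\alpha<1$, so the term $Ct$ in (11) is at most $Ct^{2\alpha}$.

**4.4. The sum over the levels.** Recall that $\tau_j\le M$. The bound on the slopes gives $h(p)\le-a(p-q)=-2\alpha ap$. Thus (12) with $u=p$ yields
$$\sum_{j>J}\rho_j\le C\sum_{j>J}2^{-2\alpha aj}\le Ct^{2\alpha}.$$

Suppose that $s\ne s^*$, that is, $q\neq\pi$. Near $q$ we then have $h(u)=d(q-u)$ for some $d>0$. With $x_j=t2^{jd}$, inequality (12) gives, for such $u$ and for $j\le J$,
$$\rho_j^p\le Ct^{p-q}x_j^{\,q-u}.$$
Apply this with $u=q\pm p\delta$, for a small fixed $\delta>0$. Since $(x_j)$ is a geometric sequence of ratio $2^d$,
$$\sum_{j\le J}\rho_j\le Ct^{2\alpha}\sum_{j\in\mathbb Z}\min(x_j,x_j^{-1})^\delta\le Ct^{2\alpha}\,\frac{2}{1-2^{-d\delta}}.\tag{14}$$

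If $s=s^*$, take $u=q=\pi$ in (12). Hölder's inequality with exponent $pr/\pi>1$ gives
$$\sum_{j\le J}\rho_j\le Ct^{2\alpha}\sum_{j\le J}\tau_j^{\pi/p}\le Ct^{2\alpha}M^{\pi/p}(J+2)^{1-\pi/(pr)},$$
where $J+2\le C\log(1/\varepsilon)$.

Inserting these bounds in (11) and taking $p$-th powers proves (7). $\square$

## 5. Appendix II: Proof of Theorem 3.1

We keep the notation $t$, $a$, $m_{jk}$, and put $\theta=(\nu+\gamma)/a$. By (9), the argument of 4.1 applies with $2p\theta$ in place of $2p$ in the definitions of $\eta$ and $c$. It gives (10) with $\varepsilon^{1+\theta}$ in place of $\varepsilon^2$.

Now let $\rho_j^p=\sum_km_{jk}^p\|\psi_{jk}\|_p^p$. By Minkowski's inequality, (5), (8) and the bound $2^{J(\nu+\gamma)}\le t^{-\theta}$,
$$\big(\mathbb E\|\hat f-f\|_p^p\big)^{1/p}\le C\sum_j\rho_j+C\varepsilon^{1+\theta}\sum_{j\le J}2^{j(\nu+\gamma)}\le C\sum_j\rho_j+Ct.$$
Put $x_j=t2^{j(s+\nu+\gamma)}$. For $j\le J$, condition (8) and the hypothesis on $f$ give
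$$\rho_j\le C\min(t2^{j(\nu+\gamma)},\,2^{-js})=Ct^\mu\min(x_j^{1-\mu},\,x_j^{-\mu}).$$
This also holds for $j>J$, since then $x_j>1$ and the minimum is its second term. Summing as in (14), with $\delta=\min(\mu,1-\mu)$, gives $\sum_j\rho_j\le Ct^\mu$. Since $t\le t^\mu$, the theorem follows. $\square$
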